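# Identifiable but Hard to Find: The Computational Cost of Masking in $k$-Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Mirzasoleiman (2026) study masked diffusion on $k$-parity and bound the number of samples needed to identify the secret from masked data. We ask whether an identifiable secret can be found efficiently. The answer depends on the smallest mask rate $t_0$ in the schedule. For a uniform schedule with $t_0=0$, polynomial time suffices for every $k$. For constant $t_0\in(0,1)$ and $k\le\ln n$, polynomially many masked sequences still determine the secret. Under the exponential hardness of Learning with Errors (LWE), however, finding it takes time $n^{\Omega(k/(\ln\ln n)^2)}$, which nearly matches exhaustive search. The bound holds with unlimited samples and with exact access to the per-sample loss of their uniform-attention model. We also give unconditional reductions to masked parity from learning arbitrary juntas and from sparse parity with small constant noise.

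## 1 Introduction

Masked diffusion models learn from sequences whose tokens are hidden independently with probability $t$. Huang and Mirzasoleiman (2026) analyze this objective on $k$-parity. They give a sample size for identifying the secret from corrupted data, and they reduce the Transformer to a network with one output shared by all positions. For language, they recommend replacing $t\sim U[0,1]$ by a window such as $[0.45,0.55]$.

This raises a question: **once a parity is identifiable from masked sequences, can it be found in polynomial time?**

Either answer is plausible. Clean parities are learned by Gaussian elimination, while noisy parities are believed to be hard. A masked sequence contains no false bit and marks every missing one, and for a known linear code this makes erasures easy to correct. Here the code is unknown, and whether a sequence gives a valid equation depends on the secret.

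We show that both behaviors occur. Let $k=\lfloor\ln n\rfloor$ and $t\sim U[t_0,t_1]$ with $t_0<1$ constant. Polynomially many sequences always identify the secret, but under exponential LWE,

$$
\text{time to find it}=\begin{cases}n^{O(1)}, & t_0=0,\\ n^{k^{1-o(1)}}, & t_0>0.\end{cases}
$$

Our contributions are the following.

- **A nearly tight lower bound at every constant mask rate.** Theorem 4.4 applies to all algorithms. It also places the value of $t_0$ at which hard instances first appear at $n^{-1+o(1)}$.
- **Reductions from two classical problems.** A fast algorithm for masked parity would learn all juntas, and sparse parities with small constant noise, with an exponent independent of the sparsity (Theorem 4.5). For juntas this holds at any unbounded multiple of the signal-optimal rate $1/(k+1)$.
- **Hardness with the training target included.** The bounds survive when the learner also receives the sum of the masked bits. They therefore cover every one-pass method for training a shared-output model, at any width and numerical precision.

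## 2 Related Work

**Masked diffusion.** Kim et al. (2025) give evidence that some infilling subproblems are computationally hard. In our setting infilling is trivial given the secret, and the clean distribution is efficiently learnable. Kim et al. (2026) prove sample-size separations between masking processes, whereas our instances have polynomial sample complexity.

**Missing attributes.** Decatur and Gennaro (1995) study learning from randomly incomplete examples. Michael (2010) shows that properly learning parities is hard under worst-case masking. *Learning with Erasures* (arXiv:2612.39885) studies the sample complexity of halfspaces. We know of no earlier reduction showing hardness for parities with uniform inputs and independent masks.

**Parities and juntas.** Statistical query bounds (Blum et al., 1994) already hold for clean parities, so they cannot separate easy schedules from hard ones. They also do not cover precise per-sample gradients, which can emulate Gaussian elimination (Abbe and Sandon, 2020).

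Feldman et al. (2009) reduce juntas to noisy sparse parity. Filling masks with random signs turns masked parity into noisy parity, so our junta reduction lands in a problem that is no harder than a noisy parity problem. Vardi (2026) proves LWE-based lower bounds for juntas and decision trees, with the same $(\ln\ln n)^2$ loss in the exponent. Hardness of these classes does not by itself give hardness of masked parity.

**Borrowed tools.** Lemma C.1 is a continuous version of the sparse-secret LWE theorem of Gupte, Vafa and Vaikuntanathan (2022), which builds on Micciancio (2018). We also use XOR secret sharing, color coding (Alon et al., 1995), and a repetition test like that of Maurer (1993).

## 3 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\chi_S(z)=\prod_{j\in S}z_j$. Masked tokens equal $0$. On $\mathbb T=\mathbb R/\mathbb Z$, the distance from $v$ to $0$ is $\|v\|$. Algorithms are randomized and may be nonuniform. As usual for LWE, we suppress the negligible errors from finite precision.

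### 3.1 Parity and Masking

**Definition 3.1 (Views and Records).** Fix $S\subseteq[n]$ with $|S|=k$. Draw $x$ uniformly from $\{\pm1\}^n$ and set $x'=(x,\chi_S(x))$. Put each index of $[n+1]$ in $M$ independently with probability $t$. The *view* $\tilde x$ is $x'$ with the entries in $M$ replaced by $0$. The *record* is

$$
(t,\tilde x,\sigma),\qquad \sigma=\sum_{j\in M}x'_j .
$$

Records capture the uniform-attention model of Huang and Mirzasoleiman. If all positions share one output $f(\tilde x)$, the loss is

$$
\frac1{2t}\sum_{j\in M}\big(f(\tilde x)-x'_j\big)^2=\frac{|M|f(\tilde x)^2-2\sigma f(\tilde x)+|M|}{2t}.\tag{1}
$$

A record thus determines the loss and all its derivatives at every parameter value. The same is true for cross-entropy.

**Definition 3.2 (Solver).** An *$(n,k,t_0)$-solver* requests records of fresh sequences at rates $t\in[t_0,1]$ of its choice. For every $S$, it outputs $S$ with probability at least $2/3$. Its running time $T\ge n$ also bounds the number of requests.

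This definition includes every schedule and every adaptive curriculum that stays at or above $t_0$.

### 3.2 Learning with Errors

Let $q$ be the least prime at least $\ell^3$, and let $\alpha=\ell^{-2}$. The problem $\mathrm{LWE}_\ell$ is to distinguish uniform samples in $\mathbb Z_q^\ell\times\mathbb T$ from samples $(a,\langle a,u\rangle/q+e)$. The secret $u$ is uniform and drawn once. Each sample has a fresh uniform $a$ and a fresh $e\sim N(0,\alpha^2)$.

**Assumption 3.3 (Exponential LWE).** For some $\gamma\in(0,1]$ and all large $\ell$, no algorithm running in time $2^{\gamma\ell}$ has advantage at least $2^{-\gamma\ell}$ on $\mathrm{LWE}_\ell$.

These parameters lie in the range of Regev's (2009) reduction from worst-case lattice problems.

## 4 Understanding Masked Parity through Reductions

We begin with two elementary algorithms. We then prove a general transfer theorem and apply it to three problems.

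### 4.1 Identifiability and the Easy Regime

**Proposition 4.1 (Upper Bounds).** Let $t\sim U[t_0,t_1]$ with $t_0<1$, and put $\rho_j=\mathbb E(1-t)^{j+1}$. Then $\rho_j\ge(1-t_0)^{j+1}/(j+2)$, and:

1. Exhaustive search finds $S$ with probability $1-\delta$ from $N\ge10\rho_k^{-1}\ln\big(\binom nk/\delta\big)$ views.
2. Gaussian elimination finds $S$ with probability $2/3$ from $O(n/\rho_n)$ views, in time $n^{O(1)}/\rho_n$.

The proof is in Appendix A. When $t_0=0$, the second algorithm needs $O(n^2)$ views and uses only those with no mask at all.

### 4.2 A Transfer Theorem

The other problems will yield data that behave like a parity on one event, possibly a rare one.

**Definition 4.2 (Partial Parity Source).** Let $\kappa:[m]\to[d]$ be a known coloring, and let an unknown set $R\subseteq[m]$ contain one index of each color. A *$(d,p,\varepsilon)$-source* for $R$ produces independent copies of $(z,y)\in\{0,\pm1\}^m\times\{\pm1\}$ such that:

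1. the $z_j$ are independent, with $\Pr(z_j=1)=\Pr(z_j=-1)=p/2$;
2. $\mathbb E[y\mid z]$ depends only on $z_R$;
3. $\Pr(y\ne\chi_R(z)\mid z)\le\varepsilon$ whenever $z_R$ has no zero.

**Theorem 4.3 (Transfer).** Suppose that

$$
d\le k,\qquad 4d\ln(1/p)\le kt_0,\qquad n\ge 8km/d .
$$

Then an $(n,k,t_0)$-solver with running time $T$ yields an algorithm that recovers $R$ from any $(d,p,\varepsilon)$-source. It runs in time $Tn^{O(1)}$ and succeeds with probability at least $2/3-T(\varepsilon+e^{-t_0n/8})$.

The proof is in Appendix B and has three steps. Random signs make the label unbiased whenever a relevant coordinate is missing. Splitting each coordinate into XOR shares then lowers the mask rate.

The last step must produce $\sigma$, although the reduction does not know all the masked bits. It arranges to know each one with probability $1/2$. It reports $2x'_j$ when it knows the bit and $0$ otherwise. This report has exactly the law of $x'_j$ plus an independent sign, and that sign is attributed to a masked irrelevant coordinate.

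### 4.3 Hardness from Lattices

**Theorem 4.4 (Lower Bound).** Under Assumption 3.3, there is $c>0$ such that for all large $n$, all $k\le n$ and all $t_0\in(0,1]$, every $(n,k,t_0)$-solver has running time

$$
T\ \ge\ (n/k)^{\,c\,\min\{kt_0,\ \ln n\}/(\ln\ln n)^2}.
$$

The proof is in Appendix C. The exponent is governed by $kt_0$, the expected number of masked secret bits at the lowest available rate.

A weaker assumption already excludes polynomial time. For constant $t_0$ and $k=\lfloor\ln n\rfloor$, the proof turns a polynomial-time solver into an $\mathrm{LWE}_\ell$ distinguisher whose time and inverse advantage are $2^{O(\sqrt\ell\ln\ell)}$.

### 4.4 Juntas and Noisy Parities

A $K$-junta is a Boolean function depending on at most $K$ of its $m$ inputs. A $d$-sparse parity with noise $\eta$ has each label flipped independently with probability $\eta$. Inputs are uniform in both problems. The known algorithms take time $m^{\Omega(K)}$ and, for any constant $\eta>0$, time $m^{\Omega(d)}$ (see Valiant, 2015).

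**Theorem 4.5 (Unconditional Reductions).** Let $C$ be a constant.

1. Let $t_0(k)$ satisfy $k\,t_0(k)\to\infty$. Suppose there are $(n,k,t_0(k))$-solvers with time $F(k)n^C$ for some function $F$. Then $K$-juntas are learnable in time $F'(K)m^{C+O(1)}$ for some function $F'$.
2. Fix $t_0\in(0,1)$. Suppose there are $(n,k,t_0)$-solvers with time $(2^kn)^C$. Then, for some constant $A$, all $d$-sparse parities with noise $\eta\le2^{-Ad}$ are learnable in time $(2^dm)^{O(1)}$.

The proof is in Appendix D. Unlike Theorem 4.4, part 1 gives evidence of hardness for large constant $k$.

## 5 Consequences for Mask Sampling

### 5.1 Locating the Threshold

**Corollary 5.1 (Easy and Hard Schedules).** Let $t\sim U[t_0,t_1]$. Parts 2 and 3 use Assumption 3.3.

1. If $t_0=O(\ln n/n)$, polynomial time suffices for every $k$.
2. If $t_0\in(0,1)$ is constant and $k\le\ln n$, polynomially many views identify $S$. The time needed lies between $n^{\Omega(k/(\ln\ln n)^2)}$ and $n^{k+O(1)}$.
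3. If $e^{(\ln\ln n)^3}/n\le t_0\le1/2$ and $k=\lceil\ln n/t_0\rceil$, polynomially many views identify $S$, but finding it takes time $n^{\Omega(\ln\ln n)}$.

The proof is in Appendix E. Huang and Mirzasoleiman regard rates near zero as contributing little to training. For a learner limited to records, removing those rates changes the complexity from polynomial to superpolynomial.

### 5.2 Training and Repeated Data

**Corollary 5.2 (Shared-Output Training).** Suppose a procedure accesses each sequence through at most $E$ independently masked views and their losses (1). The rates are at least $t_0$ and are chosen before the sequence is seen. Suppose that for every $S$, with probability $3/4$, it returns a predictor with accuracy at least $0.8$ when only the label is masked.

Under Assumption 3.3, its training time plus the time for $O(n\ln n)$ predictions obeys Theorem 4.4 with $t_0^E$ in place of $t_0$, up to a factor $n^{O(1)}$.

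The proof is in Appendix E. For $t=1/2$ and $k=\lfloor\ln n\rfloor$, the bound is superpolynomial for up to $0.99\log_2\ln n$ passes.

Some limit on passes is necessary, because $\lceil\log_2n\rceil$ passes reveal a constant fraction of the sequences completely. The shared output is also necessary. With separate outputs, the derivative of the loss in each masked output reveals that token, so one pass gives enough information for Gaussian elimination. The reduction to uniform attention therefore changes what can be learned efficiently from the loss.

## 6 Conclusion and Limitation

Under exponential LWE, independent masking at any constant rate makes sparse parity superpolynomially hard while leaving it identifiable from polynomially many samples. Knowing the masked positions and the sum of their values does not remove the difficulty.

The lower bounds are conditional and asymptotic. They say nothing about experiments with $n=20$, or about many-pass training on clean data. They also require $kt_0$ to grow, so the signal-optimal rate $t=1/(k+1)$ itself remains open. A lower bound there would also be one for parity with constant noise. We do not know whether efficient algorithms need about $n^2$ views when $t_0=0$.

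## A Proof of Proposition 4.1

The function $(1-t)^{j+1}$ is decreasing. Its average on $[t_0,t_1]$ is therefore at least its average on $[t_0,1]$, which is $(1-t_0)^{j+1}/(j+2)$.

For each $k$-set $Q$, let $Z_Q$ be the sum of $\tilde x_{n+1}\chi_Q(\tilde x)$ over the $N$ views. Then $Z_S\sim\mathrm{Bin}(N,\rho_k)$, so $\Pr(Z_S\le N\rho_k/2)\le e^{-N\rho_k/8}$.

For $Q\ne S$, the summands lie in $\{0,\pm1\}$ and have mean zero and variance $\rho_k$. Bernstein's inequality gives $\Pr(Z_Q\ge N\rho_k/2)\le e^{-3N\rho_k/28}$. By a union bound, $S$ is the unique maximizer except with probability $\binom nk e^{-N\rho_k/10}\le\delta$.

For part 2, a view has no mask with probability $\rho_n$, independently of $x$. So $O(n/\rho_n)$ views contain $n+4$ clean sequences with probability at least $0.9$. Their inputs span $\mathbb F_2^n$ with probability at least $15/16$, and elimination then finds $S$. ∎

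## B Proof of Theorem 4.3

Put $r=\lfloor k/d\rfloor\ge k/(2d)$. When the solver requests a rate $t\ge t_0$, we turn one source sample into a record. Its secret will be $(R\times[r])\cup P$, where $P$ is a fixed set of $k-rd$ new coordinates.

**Step 1: Removing the bias.** Draw uniform signs $\xi_1,\dots,\xi_d$ and set

$$
z'_j=\xi_{\kappa(j)}z_j,\qquad y'=y\prod_{i=1}^d\xi_i .
$$

The law of $z$ is invariant under sign changes. Hence $z'$ has that law and is independent of $\xi$. Writing $\mathbb E[y\mid z]=\varphi(z_R)$, we get

$$
\mathbb E[y'\mid z']=\mathbb E_\xi\Big[\Big(\prod_i\xi_i\Big)\,\varphi\big((\xi_{\kappa(j)}z'_j)_{j\in R}\big)\Big].
$$

Suppose $z'_j=0$ for some $j\in R$. Since $j$ is the only member of $R$ with its color, the argument of $\varphi$ does not involve $\xi_{\kappa(j)}$. The expectation is then $0=\chi_R(z')$. If $z'_R$ has no zero, the expectation is within $2\varepsilon$ of $\chi_R(z')$.

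Compare this with the following ideal experiment: $x$ is uniform, $y'=\chi_R(x)$, and each $z'_j$ independently equals $x_j$ with probability $p$ and $0$ otherwise. There $z'$ has the same law, and $\mathbb E[y'\mid z']=\chi_R(z')$. The two pairs are thus within total variation $\varepsilon$. We continue with the ideal pair.

**Step 2: Lowering the mask rate.** We have

$$
(1-t/2)^r\le e^{-t_0k/(4d)}\le p .
$$

So we can erase further entries of $z'$ until each is visible with probability $(1-t/2)^r$. Then replace each entry by a block of $r$ entries:

- If the entry is nonzero, output uniform signs conditioned on their product being that entry.
- If it is zero, draw independent masks of rate $t/2$ conditioned on at least one mask, and put uniform signs in the other positions.

To identify the resulting law, start instead from $mr$ uniform bits masked at rate $t/2$, and let $x_j$ be the product of block $j$. Then $x$ is uniform, and $\chi_R(x)$ is the parity on $R\times[r]$. Each block is fully visible with probability $(1-t/2)^r$. Given $x$, the blocks are independent, and every proper subset of a block is uniform. This is exactly the procedure above.

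Now append uniform bits indexed by $P$ and multiply the label by their product. Mask these bits and the label at rate $t/2$. The result $h$ is a rate-$t/2$ view of a parity sequence $x'$ with the desired secret. Call its coordinates *active*. Their number is

$$
a=mr+k-rd+1\le 2km/d\le n/4 .
$$

**Step 3: Producing the sum.** Mask each visible active coordinate with probability $(t/2)/(1-t/2)$, which raises the rate to $t$. Add $n+1-a$ irrelevant uniform coordinates masked at rate $t$. This gives a correctly distributed view $\tilde x$.

Let $I$ and $J$ be its masked active and masked irrelevant positions. If $|J|\ge|I|$, draw fresh uniform signs $\zeta_i$ and output

$$
\hat\sigma=\sum_{j\in I}2h_j+\sum_{i=1}^{|J|-|I|}\zeta_i .
$$

Otherwise output an arbitrary value.

Condition on $\tilde x$ and on the clean active values. For $j\in I$, the variables $h_j$ are independent, and each equals $0$ or $x'_j$ with probability $1/2$. Hence $2h_j$ has the law of $x'_j$ plus a uniform sign.

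When $|J|\ge|I|$, it follows that $\hat\sigma$ has the law of $\sum_{j\in I}x'_j$ plus $|J|$ independent signs. This is the conditional law of $\sigma$. The remaining event has probability

$$
\Pr(|J|<|I|)\le\mathbb E\,2^{|I|-|J|}=(1+t)^a(1-t/2)^{n+1-a}\le e^{-t(n+1-3a)/2}\le e^{-t_0n/8}.
$$

Given the past, each simulated record is therefore within total variation $\varepsilon+e^{-t_0n/8}$ of a true one. Run the solver for $T$ steps and read $R$ from its output. Summing the errors over at most $T$ requests proves the theorem. ∎

## C Proof of Theorem 4.4

### C.1 Sparse Secrets

Divide $[m]$ into $d$ color classes of size $w$, and choose $R$ by taking one uniform index from each. Under $\mathcal D_1$, samples $(v,b)$ have $v$ uniform on $\mathbb T^m$ and

$$
b=\sum_{j\in R}v_j+e,\qquad e\sim N\big(0,(d+1)^2\alpha^2\big).
$$

Under $\mathcal D_0$, samples are uniform on $\mathbb T^{m+1}$.

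**Lemma C.1.** Suppose $w^d\ge100q^\ell$. A distinguisher between $\mathcal D_1$ and $\mathcal D_0$ with advantage $1/2$ gives an $\mathrm{LWE}_\ell$ distinguisher with advantage at least $1/(7m)$. The overhead per sample is polynomial in $m$ and $\ell$.

*Proof.* Let $\delta$ be the best LWE advantage achievable in this time. Replacing one column at a time shows that LWE with $s$ independent secrets and shared vectors $a$ has advantage at most $s\delta$.

Let $G$ be the $(m+1)\times m$ integer matrix formed by placing the row $\mathbf 1_R^\top$ below $I_m$. Draw $U\in\mathbb Z_q^{m\times\ell}$ uniformly, once. Let $\mathcal D_*$ produce samples

$$
GUa/q+N\big(0,(d+1)\alpha^2I_{m+1}\big)\pmod 1,
$$

with a fresh uniform $a$ each time.

*From $\mathcal D_*$ to $\mathcal D_0$.* For $R\ne R'$, the vector $\mathbf 1_R-\mathbf 1_{R'}$ has an entry $\pm1$. So $R\mapsto\mathbf 1_R^\top U$ is a universal hash family. By the leftover hash lemma (Håstad et al., 1999), the pair $(U,\mathbf 1_R^\top U)$ is within total variation $\frac12\sqrt{q^\ell/w^d}\le1/20$ of uniform.

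The samples depend on $R$ only through $GU \bmod q$. When that matrix is uniform, they are LWE samples with $m+1$ secrets and additional independent noise. The advantage between $\mathcal D_*$ and $\mathcal D_0$ is therefore at most $1/20+(m+1)\delta$.

*From $\mathcal D_*$ to $\mathcal D_1$.* Since $G^\top G=I+\mathbf 1_R\mathbf 1_R^\top$, the matrix $(d+1)I-GG^\top$ is positive semidefinite. Choose $R$, and map each sample $v_0\in\mathbb T^m$ to

$$
Gv_0+g,\qquad g\sim N\big(0,\alpha^2((d+1)I-GG^\top)\big).
$$

If $v_0=Ua/q+N(0,\alpha^2I)$, the result follows $\mathcal D_*$.

If $v_0$ is uniform, the first $m$ output coordinates are uniform and independent of $g$. Put $\nu=(-\mathbf 1_R,1)$, so that $G^\top\nu=0$. The last coordinate minus the sum over $R$ equals $\langle\nu,g\rangle$, whose variance is $(d+1)^2\alpha^2$. The result therefore follows $\mathcal D_1$, and the advantage between $\mathcal D_*$ and $\mathcal D_1$ is at most $m\delta$.

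Thus $1/2\le1/20+(2m+1)\delta$, which gives $\delta\ge1/(7m)$. ∎

### C.2 Rounding to a Source

Given a sample from $\mathcal D_1$, set

$$
z_j=\begin{cases}+1,&\|v_j\|\le1/(8d),\\-1,&\|v_j-\tfrac12\|\le1/(8d),\\0,&\text{otherwise},\end{cases}\qquad
y=\begin{cases}+1,&\|b\|<1/4,\\-1,&\text{otherwise}.\end{cases}
$$

Conditions 1 and 2 of Definition 4.2 hold with $p=1/(2d)$. Suppose $z_R$ has no zero. Then $\sum_{j\in R}v_j$ is within $1/8$ of $0$ if $\chi_R(z)=1$, and within $1/8$ of $1/2$ otherwise. So $y=\chi_R(z)$ unless $|e|\ge1/8$.

If $d+1\le\ell$, then $e$ has standard deviation at most $1/\ell$. Condition 3 then holds with $\varepsilon=2e^{-\ell^2/128}$.

### C.3 Choice of Parameters

Put

$$
\Lambda=\min\{kt_0,\ln n\},\qquad H=\frac{\Lambda\ln(n/k)}{(\ln\ln n)^2}.
$$

We must show $T\ge e^{cH}$. First suppose $H\ge\ln n$. Then both $\Lambda$ and $\ln(n/k)$ are at least $(\ln\ln n)^2$. Set

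$$
d=\Big\lfloor\frac{\Lambda}{4\ln\ln n}\Big\rfloor,\qquad w=\Big\lfloor\frac n{8k}\Big\rfloor,\qquad m=dw,\qquad \ell=\Big\lfloor\frac{d\ln w}{8\ln\ln n}\Big\rfloor .
$$

For large $n$, the following hold.

- We have $\ell=(1-o(1))H/32\ge H/40$ and $d+1\le\ell\le(\ln n)^2$.
- Since $q\le2\ell^3$, we have $\ln q\le7\ln\ln n$. Hence $w^d/q^\ell\ge w^{d/8}\ge100$.
- We have $d\le k$, $4d\ln(2d)\le\Lambda\le kt_0$, and $n\ge8km/d$. So Theorem 4.3 applies.
- We have $t_0n/8\ge\Lambda w\ge\ell$ and $m\le n/8$.

Suppose $T\le2^{\ell/2}$. Given samples from $\mathcal D_1$ or $\mathcal D_0$, round them and apply Theorem 4.3 to obtain a candidate $\hat R$. Accept if two fresh samples both satisfy $\|b-\sum_{j\in\hat R}v_j\|\le1/8$. Reject if there is no candidate.

Under $\mathcal D_1$, the acceptance probability is at least

$$
2/3-(T+2)\varepsilon-Te^{-\ell}=2/3-o(1).
$$

Under $\mathcal D_0$ it is at most $1/16$. Lemma C.1 now gives an $\mathrm{LWE}_\ell$ distinguisher with time $Tn^{O(1)}$ and advantage at least $1/n$. No hardness assumption has been used so far.

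Choose a constant $A\ge1$ so large that $H\ge A\ln n$ makes both $n$ and the overhead $n^{O(1)}$ at most $2^{\gamma\ell/2}$. In that case, Assumption 3.3 forces

$$
T>2^{\gamma\ell/2}\ge2^{\gamma H/80}.
$$

If instead $H<A\ln n$, then $T\ge n\ge e^{H/A}$. The theorem follows with $c=\min\{1/A,\ \gamma\ln2/80\}$. ∎

## D Proof of Theorem 4.5

In both parts, let $R$ be the set of relevant variables and let $d=|R|$. A uniform coloring $\kappa:[m]\to[d]$ gives its members distinct colors with probability $d!/d^d\ge e^{-d}$. We repeat each construction for $O(e^d)$ colorings and analyze a good one. Bounded values of $m$ are handled by exhaustive search.

### D.1 Juntas

Let $f$ be the junta, and try every $d\le K$. The case $d=0$ contributes the empty candidate.

For each color $i$, some assignment $(a^{(i)}_s)_{s\ne i}$ to the other relevant variables restricts $f$ to $\theta_i$ times the variable of color $i$, with $\theta_i\in\{\pm1\}$. This is what it means for that variable to be relevant. Enumerate all $2^{d(d-1)+1}$ choices of these assignments and of $\theta=\prod_i\theta_i$.

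Take $d$ fresh examples $x^{(1)},\dots,x^{(d)}$. For a coordinate $j$ of color $s$, set

$$
z_j=x^{(s)}_j\,\mathbf 1\big\{x^{(i)}_j=a^{(i)}_s\text{ for all }i\ne s\big\},\qquad y=\theta\prod_{i=1}^df(x^{(i)}).
$$

Each $z_j$ depends only on column $j$ of the examples and takes each sign with probability $2^{-d}$. The label depends only on the columns in $R$.

Consider the correct guess, and suppose $z_R$ has no zero. Then example $i$ satisfies assignment $a^{(i)}$. Its label is $\theta_iz_j$, where $j\in R$ has color $i$. Hence $y=\chi_R(z)$, and we have a $(d,2^{1-d},0)$-source.

Choose $k\ge K$, depending only on $K$, with $k\,t_0(k)\ge4K^2$. Put $n=8km$. Since $F(k)n^Ce^{-t_0n/8}\to0$ as $m\to\infty$, Theorem 4.3 recovers $R$ with probability at least $1/2$. Repetition gives a list of $2^{O(K^2)}$ candidates, each of size at most $K$, that contains $R$ with probability $0.9$.

Reject a candidate if two fresh examples agree on it but have different labels. A candidate that misses a relevant variable is exposed by two assignments to at most $2K$ variables. So $2^{O(K)}$ examples reject all such candidates with high probability. Any survivor contains $R$, and $2^{O(K)}$ more examples give the truth table. ∎

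### D.2 Noisy Parities

Put $L=2\lceil(\log_2m)/d\rceil+1$, so that

$$
2\log_2m\le dL\le2\log_2m+3d .
$$

Take $L$ fresh examples. Let $z_j$ be their common $j$-th bit if all $L$ agree there, and $0$ otherwise. Let $y$ be the majority label.

If $z_R$ has no zero, all $L$ clean labels equal $\chi_R(z)$. The majority is then wrong with probability at most $2^L\eta^{L/2}$. This gives a $(d,2^{1-L},2^L\eta^{L/2})$-source.

Apply Theorem 4.3 with $k=\lceil4dL/t_0\rceil$ and $n=8km$. The solver's time is at most $2^{BdL}$ for a constant $B=B(C,t_0)$. Set $A=2B+6$. For $\eta\le2^{-Ad}$ and large $m$, the total simulation error is at most

$$
2^{BdL}\big(2^{L-AdL/2}+e^{-4dLm}\big)\le2^{-2dL}+2^{BdL}e^{-4dLm}\le1/6 .
$$

So $R$ is recovered with probability at least $1/2$, in time $2^{O(dL)}=(2^dm)^{O(1)}$.

Finally, test the candidates from the different colorings on fresh examples. The true parity agrees with the label with probability at least $3/4$, and every other parity agrees with probability $1/2$. ∎

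## E Proof of Corollaries 5.1 and 5.2

### E.1 Proof of Corollary 5.1

In part 1, Proposition 4.1 gives $\rho_n\ge n^{-O(1)}$, so elimination runs in polynomial time.

In part 2, $\rho_k\ge n^{-O(1)}$, which gives both upper bounds. Theorem 4.4 gives the lower bound, since $kt_0\le\ln n$ and $n/k=n^{1-o(1)}$.

In part 3, $(1-t_0)^{k+1}\ge e^{-2t_0(k+1)}\ge(en)^{-2}$, so again $\rho_k\ge n^{-O(1)}$. Also $kt_0\ge\ln n$ and

$$
\ln(n/k)\ge\ln\frac{t_0n}{2\ln n}\ge(1-o(1))(\ln\ln n)^3 .
$$

Theorem 4.4 gives $T\ge n^{\Omega(\ln\ln n)}$. ∎

### E.2 Proof of Corollary 5.2

Suppose the procedure uses rates $t^{(1)},\dots,t^{(E)}$ for one sequence. Request a single record at rate $\prod_it^{(i)}\ge t_0^E$. Treat its masked positions as those masked in all $E$ views. For every other position, draw its $E$ independent mask indicators conditioned on not all being one.

This produces the correct joint law of the views. The masked sum in each view is $\sigma$ plus values that the record shows. By (1), all $E$ losses can be simulated exactly. The same argument applies to a sequence with fewer than $E$ views.

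Let $g$ be the returned predictor, and let $x^{\oplus j}$ be $x$ with bit $j$ flipped. If $g$ has accuracy at least $0.8$, then for uniform $x$,

$$
\Pr\big(g(x)g(x^{\oplus j})=(-1)^{\mathbf 1\{j\in S\}}\big)\ge0.6 .
$$

Majority votes over $O(\ln n)$ trials per coordinate recover $S$ with probability $0.99$. The overall success probability exceeds $2/3$, so we have built an $(n,k,t_0^E)$-solver. Theorem 4.4 completes the proof. ∎
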